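\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\BC}{BC}
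\DeclareMathOperator{\err}{err}

\title{Private Affine-Invariant Learning of\\ Gaussian Mixtures with Distinct Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Zhou, Mirrokni, Epasto and Cohen-Addad generate private synthetic data by fitting a Gaussian mixture. They recover its parameters when the means are about $\sigma\sqrt{d/w}$ apart in Euclidean distance, where $\sigma^2$ bounds every directional variance and $w$ is the least weight. We replace this by an affine-invariant condition. The covariances may all be different and severely ill-conditioned, provided they are within a factor $\kappa$ of one unknown matrix. The components need only have statistical overlap $\poly(w/\kappa)$, for which Mahalanobis separation $O(\sqrt{\log(\kappa/w)})$ is enough. Our algorithm satisfies pure, or even local, differential privacy. Its cost is $d^{\poly(\kappa,\log(1/w))}$ plus a polynomial term that carries all the dependence on the accuracy. For balanced mixtures with constant $\kappa$, earlier algorithms are exponential in the number of components or in the condition number, even without privacy. We also obtain private synthetic data with no separation assumption. The main new ingredient is an entropy argument which shows that the unknown matrix can be read off from the Hessians of the log-density. Our cost is quasi-polynomial rather than polynomial, and known lower bounds rule out polynomial cost for statistical query algorithms.
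\end{abstract}

\section{Introduction}

Trained models can leak their training data, and differential privacy (DP)~\cite{DMNS06} is the standard protection. A convenient way to obtain it is to release a private generative model once and do all later training on its samples. Zhou, Zhou, Mirrokni, Epasto and Cohen-Addad~\cite{ZZMEC25} take this route by fitting a Gaussian mixture model (GMM) to embeddings of the data. Their main theorem privately estimates the weights, means and covariances of a $k$-component GMM in $\R^d$, provided that $\Sigma_i\preceq\sigma^2I$ and
\begin{equation}\label{eq:old}
\norm{\mu_i-\mu_j}\ \ge\ 3\sigma\Big[\sqrt d+\sqrt{2\log(3n/\beta)}+\sqrt{12\zeta d/w}\Big]\qquad(i\ne j).
\end{equation}
Here $w$ is the least weight, $n$ the sample size, $\beta$ the failure probability, and $\zeta$ the approximation ratio of a private $k$-means routine.

Other private learners shrink the bracket in~\eqref{eq:old}. Those that allow distinct covariances and run in time quasi-polynomial in $k$ still compare a Euclidean distance with the largest standard deviation. Such a condition depends on the coordinates of the embedding. Stretching one irrelevant feature destroys it, although the clusters overlap exactly as much as before. Whitening the data is no remedy: it compresses the directions that carry the means, and leaves the thin components known as parallel pancakes.

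In this work, we learn the right coordinates privately, before attempting any clustering. We then learn the mixture in those coordinates.

\subsection{Problem Definition}

We are given i.i.d.\ records from $P=\sum_{i=1}^kw_i\,\cN(\mu_i,\Sigma_i)$ on $\R^d$, $d\ge2$. For $S\succ0$, write $\norm{v}_S=\norm{S^{-1/2}v}$ for vectors and $\norm{M}_S=\norm{S^{-1/2}MS^{-1/2}}_F$ for matrices. The error of an estimate, after the best relabeling, is
\[
\err=\max_i\Big(|\hat w_i/w_i-1|+\norm{\hat\mu_i-\mu_i}_{\Sigma_i}+\norm{\hat\Sigma_i-\Sigma_i}_{\Sigma_i}\Big).
\]
We measure overlap by the Bhattacharyya coefficient $\BC(p,q)=\int\sqrt{pq}$. For two components it is given by
\begin{equation}\label{eq:bc}
\log\frac1{\BC}=\frac14\norm{\mu_i-\mu_j}^2_{\Sigma_i+\Sigma_j}+\frac12\log\frac{\det\big((\Sigma_i+\Sigma_j)/2\big)}{\sqrt{\det\Sigma_i\det\Sigma_j}},
\end{equation}
and both terms are nonnegative.

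\begin{definition}\label{def:model}
The mixture $P$ is \emph{$(w,\kappa)$-regular} if $w_i\ge w$ and $\Sigma\preceq\Sigma_i\preceq\kappa\Sigma$ for all $i$ and some $\Sigma\succ0$. It is \emph{separated} if distinct components have $\BC\le(w/2\kappa)^{c_0}$, where $c_0$ is a large absolute constant. It is \emph{$\Gamma$-bounded}, for $\Gamma\ge3$, if $\Gamma^{-1}I\preceq\Sigma_i\preceq\Gamma I$ and $\norm{\mu_i}\le\Gamma$.
\end{definition}

The algorithm knows $k,w,\kappa,\Gamma$, but not $\Sigma$. Regularity, separation and $\err$ are unchanged by invertible affine maps. The bound $\Gamma$ will cost only a polylogarithmic factor. By~\eqref{eq:bc}, separation holds as soon as
\[
\norm{\mu_i-\mu_j}_{\Sigma_i+\Sigma_j}\ge2\sqrt{c_0\log(2\kappa/w)}.
\]
It can also hold when all means coincide.

\subsection{Our Contributions}

\begin{theorem}[Informal Parameter Estimation; See Theorem~\ref{thm:main}]\label{thm:inf-main}
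There is an $\eps$-DP algorithm that estimates any separated, $(w,\kappa)$-regular, $\Gamma$-bounded GMM with $\err\le\alpha$, with probability $1-\beta$, from
\[
n=\Big(d^{\poly(\kappa,\log(1/w))}+\poly\big(\tfrac d{w\alpha}\big)\Big)\cdot\frac{\polylog(\Gamma/\beta)}{\eps}
\]
records.
\end{theorem}

For example, take $k$ components of equal weight and $\Sigma_i=BD_iB^\top$. Let the $D_i$ be arbitrary with spectrum in $[1,2]$, and let $B$ be unknown with condition number $2^d$. Our cost is $d^{\polylog k}$. The earlier algorithms that apply to this family, private or not, have bounds of $d^{\Omega(k)}$ or worse.

The theorem also covers the covariances allowed in~\cite{ZZMEC25}, including singular ones. If $\Sigma_i\preceq\sigma^2I$, then adding $\cN(0,\sigma^2I)$ to every record makes the mixture $(w,2)$-regular. Hence~\eqref{eq:old} can be relaxed to $O(\sigma\sqrt{\log(2/w)})$. With less added noise, separation far below $\sigma$ suffices when the components are thin in the separating direction (Corollary~\ref{cor:euclid}).

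The guarantee for downstream training in~\cite{ZZMEC25} also assumes~\eqref{eq:old}. For regular mixtures we need no separation.

\begin{theorem}[Informal Downstream Training; See Theorem~\ref{thm:utility}]\label{thm:inf-utility}
For every $(w,\kappa)$-regular, $\Gamma$-bounded GMM, an $\eps$-DP algorithm outputs a sampler within total variation distance $\alpha$, with probability $1-\beta$, from $d^{\poly(\kappa,\log(1/w))\log(2/\alpha)}\polylog(\Gamma/\beta)/\eps$ records. With $\log(d\Gamma/\alpha)$ in place of $\log(2/\alpha)$, the same holds in Wasserstein distance, and hence for all H\"older losses.
\end{theorem}

\begin{theorem}[Informal; See Theorem~\ref{thm:privacy}]
Both algorithms read each record once and run in time polynomial in the stated sample sizes. With $\eps^{-2}$ in place of $\eps^{-1}$, they work in the local model. Under $(\eps,\delta)$-DP, they need no bound on the means.
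\end{theorem}

These results weaken the separation hypothesis of~\cite{ZZMEC25} and strengthen its privacy guarantee. They do not improve its cost. On mixtures that satisfy~\eqref{eq:old}, that algorithm is polynomial and ours is quasi-polynomial.

\subsection{Related Works}\label{sec:related}

\paragraph{DP Gaussian mixture models.}
Kamath, Sheffet, Singhal and Ullman~\cite{KSSU19} need Euclidean separation $\sigma\cdot\tilde\Omega(\sqrt k+w^{-1/2})$; see also~\cite{CKMST21}. Arbas, Ashtiani and Liaw~\cite{AAL23} reduce $(\eps,\delta)$-DP parameter estimation to the non-private problem with polynomial overhead. The non-private algorithms below are therefore the right benchmark. Pure DP list-decodable mean estimation is treated in~\cite{CSS26}. Without regard to running time, polynomially many records suffice for private density estimation of arbitrary GMMs~\cite{AMN24}.

\paragraph{Non-spherical mixtures.}
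For balanced mixtures with $\Sigma_i\preceq\sigma^2I$, sum-of-squares algorithms reach Euclidean separation $\sigma\polylog k$ in quasi-polynomial time~\cite{HL18,KSS18}; see~\cite{DKPZ23} for the refinements down to $\sigma\sqrt{\log k}$. Affine-invariant clustering goes back to~\cite{BV08}, under a separation polynomial in $k$. For arbitrary covariances, the known bounds are $d^{\Omega(k)}$ or worse~\cite{BK20,BDJKKV22}.

Faster affine-invariant algorithms are known when all covariances are \emph{identical}. Buhai and Steurer~\cite{BS23} obtain a partial clustering in quasi-polynomial time, and a full one for colinear means. Anderson et al.~\cite{ABBKS24} cluster from $d^{O(\log(1/w))}f(1/w)$ samples for a rapidly growing $f$, and also treat centered mixtures. The insight that a lower bound on the weights makes thin directions visible in the tails is due to~\cite{BS23}. Lemma~\ref{lem:edge} gives it a new form, which handles distinct covariances and all directions at once.

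\paragraph{Density estimation.}
The closest work is that of Chen and Kalavasis~\cite{CK26}. They estimate the density, non-privately, in time $d^{\poly(\chi,\log(1/w))\log(1/\alpha)}$ when all eigenvalues of all covariances lie within a factor $\chi$. In general their bound is $d^{\poly(1/w)\log(1/\alpha)}$. We replace $\chi$ by $\kappa$, which is never larger and can be exponentially smaller, and we recover the parameters. Our subroutine for well-conditioned mixtures (Theorem~\ref{thm:density}) is a private counterpart of their result. It uses their class of densities, their likelihood objective and their approximation lemma.

\paragraph{Lower bounds.}
Our algorithm uses only statistical queries (SQ). In that model, nearly balanced mixtures with a common covariance $\preceq I$ and separation $k^\gamma$ require complexity $d^{\Omega(1/\gamma)}$, for $k$ and then $d$ large enough~\cite{DKPZ23}. These mixtures are separated and regular with $\kappa=1$. So no SQ algorithm achieves Theorem~\ref{thm:inf-main} at polynomial cost. If exponentially small weights are allowed, the lower bound is $d^{\Omega(k)}$~\cite{DKS17}.

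\paragraph{Other borrowed ideas.}
Recursive private preconditioning was introduced for a single Gaussian in~\cite{KLSU19}. Refreshing coarse estimates by denoising, as the noise level decreases, is from~\cite{GKL24}. Local convergence for separated spherical mixtures is shown in~\cite{RV17,KC20}. Robustness of maximum likelihood over a convex class is known~\cite{BB18}, as is the private simulation of statistical queries~\cite{BDMN05,KLNRS11}.

\subsection{Preliminaries}

Standard facts are collected in Appendix~\ref{apx:prelim}.

\paragraph{Notation.}
We take $\eps,\delta,\alpha,\beta\in(0,1)$ and put $\ell=1+\log(1/w)$. Note that $k\le1/w$. The letter $Z$, with or without decorations, is an independent $\cN(0,I)$ vector. We identify distributions with their densities and write $p_t=p*\cN(0,tI)$. The \emph{scores} of $p_t$ and $\hat p_t$ are $\psi_t=\nabla\log p_t$ and $\hat\psi_t=\nabla\log\hat p_t$. For matrices, $\norm{\cdot}$ is the operator norm. Constants hidden in $O(\cdot)$ and $\poly(\cdot)$ are absolute. Time means the expected number of operations on real numbers, including elementary functions, eigendecompositions and random draws.

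\section{Overview of Techniques \& Utility Analysis}

Algorithm~\ref{alg:main} uses the parameters
\begin{equation}\label{eq:params}
K=400\kappa\ell,\qquad \theta=e^{-2K^2\ell},\qquad K_1=(30K^2)^3,\qquad s_1=\frac1{4\kappa K_1^2}.
\end{equation}
Only the subroutines marked \texttt{DP} touch the records.

\begin{algorithm}[ht]
\caption{DP Affine-Invariant GMM Learning}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} records $X\sim P$, parameters $\eps,\alpha,\beta,k,w,\kappa,\Gamma$
\State $S\gets2\kappa\Gamma I$
\For{$\lceil\log_2(2\kappa^2\Gamma^2)\rceil$ rounds}
\State $\hat p\gets\texttt{DP-Density}(S^{-1/2}X+\sqrt{s_1}\,Z)$ \Comment{Theorem~\ref{thm:density}}
\State $S\gets2\kappa K_1\,S^{1/2}\,\texttt{Metric}(\hat p)\,S^{1/2}$ \Comment{Lemma~\ref{lem:metric}}
\EndFor
\State $\hat p\gets\texttt{DP-Density}(S^{-1/2}X)$
\State \textbf{yield} the image of $\hat p$ under $S^{1/2}$ \Comment{synthetic data}
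\State $g_1,\dots,g_k\gets\texttt{Components}(\hat p)$ \Comment{Lemma~\ref{lem:components}}
\State \textbf{yield} the image of $\texttt{DP-EM}(S^{-1/2}X;g_1,\dots,g_k)$ under $S^{1/2}$ \Comment{Lemma~\ref{lem:em}}
\end{algorithmic}
\end{algorithm}

\subsection{Subroutines}

\paragraph{Learning a blurred density.}
Suppose $S$ is an upper bound on all covariances. Rescaling by $S^{-1/2}$ and adding noise of variance $s$ gives a mixture $p$ with condition number at most $1/s$. We learn $p$ privately, as a sum of Gaussians times polynomials. This formula is then public, so we can sample from it and differentiate it freely.

\paragraph{Reading the metric from Hessians.}
Let $C=S^{-1/2}\Sigma S^{-1/2}+sI$. Since $p$ is a convolution with $\cN(0,C)$, we have $-\nabla^2\log p\preceq C^{-1}$ everywhere. At a typical point this inequality can be far from tight: inside a long stack of pancakes, the blurred density is flat in the thin direction. But every component is heavy, so the stack has an abrupt end, and the curvature there is large.

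We prove that some convex combination of negative Hessians at sampled points is at least $C^{-1}/O(\kappa\ell)$. To see why, stretch one component by a Gaussian with covariance $W$. If $W$ is spread over many directions, the entropy grows. If $W$ has a dominant direction, we stretch the component that is extreme in that direction, and it escapes from the mixture. In both cases the cross-entropy with $p$ grows. The rate of this growth is half the average of $\ip{W,-\nabla^2\log p}$, and minimax duality gives the claim.

A semidefinite program then finds $C$ up to the factor $K_1$. This factor \emph{does not depend on $s$}. So by taking $s$ small we halve the excess in $S$ in every round.

\subsection{Parameters \& Synthetic Data}

\paragraph{Synthetic data.}
After the loop, the rescaled mixture is well-conditioned without added noise. One more density estimate proves Theorem~\ref{thm:inf-utility}.

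\paragraph{Parameters.}
Under separation, the score near a typical point agrees with the affine score of that point's component. We fit an affine map locally and test it at a fresh point. The maps that pass give coarse parameters. Private EM steps then converge geometrically.

\section{Limitations \& Future Works}

\paragraph{Cost.}
The polynomial in our exponent has large degree, and we have not optimized it. Its true order is open. The algorithm is not practical as it stands, and we report no experiments.

\paragraph{Incomparable covariances.}
When the covariances are not comparable, we make them so by adding noise in known coordinates. We do not know whether the one-sided condition $\Sigma_i\preceq\Sigma$, with separation measured in the unknown norm $\norm{\cdot}_\Sigma$, is enough.

\section{Conclusion}

Private learning of a GMM does not require the data to arrive in good coordinates. When the weights are bounded below and the covariances are comparable, a private density estimate at one resolution determines coordinates for the next. This gives parameter estimation under statistical separation, and synthetic data under none, in quasi-polynomial time.

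\appendix

\section{Deferred Preliminaries}\label{apx:prelim}

\subsection{Differential Privacy}

An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(D)\in U]\le e^\eps\Pr[\mathcal A(D')\in U]+\delta$ for every event $U$ and all datasets $D,D'$ that differ in one record. It is $\eps$-DP if $\delta=0$. It is \emph{locally} $\eps$-DP if it sees each record only through one $\eps$-DP message computed from that record.

A \emph{statistical query} of tolerance $\tau$ specifies a function $\phi$ with values in $[-1,1]$ and receives $\E\,\phi(X,Z)$ up to an error of $\tau$, where $X\sim P$. The argument $Z$ lets us query noisy affine images of $X$. An \emph{SQ algorithm of complexity $\cT$} makes at most $\cT$ adaptive queries of tolerance at least $1/\cT$, each computable in time $\cT$, and uses $\cT$ additional time.

\begin{fact}[Stable histogram; {\cite[Lemma 2.3]{KV18}}]\label{fact:hist}
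For any countable partition of $\R^d$, an $(\eps,\delta)$-DP algorithm estimates all cell probabilities within $\tau$, with probability $1-\beta$, from $O(\log(2/(\beta\delta))/(\eps\tau^2))$ records. Only occupied cells receive nonzero estimates.
\end{fact}

\subsection{Gaussian and Entropy Inequalities}

\begin{fact}[Relative de Bruijn identity; \cite{Ver10}]\label{fact:debruijn}
If $q,p$ have finite second moments and $\KL(q\|p)<\infty$, then for $0\le a<b$,
\[
\int_a^b\E_{q_t}\norm{\nabla\log q_t-\nabla\log p_t}^2\,dt=2\KL(q_a\|p_a)-2\KL(q_b\|p_b)\le2\KL(q\|p).
\]
\end{fact}

\begin{fact}[{\cite[Lemma 1.6]{CK26}}, with weaker constants]\label{fact:approx}
Let $q,g$ be Gaussians with covariances between $aI$ and $bI$. Suppose their means are within $H$, and their covariances are within $H$ in Frobenius norm. The projection $h$ of $\sqrt{q/g}$ onto polynomials of degree at most $D$ in $L^2(g)$ satisfies
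\[
\E_g\big(h-\sqrt{q/g}\big)^2\le\exp\big(H^2/a^2+H^2/b-aD/(3b)\big).
\]
\end{fact}

\begin{fact}[Hypercontractivity, and \cite{CW01}]\label{fact:quad}
Under any Gaussian, a polynomial $\varphi$ of degree at most two has $\norm{\varphi}_{L^8}=O(\norm{\varphi}_{L^2})$. If $\varphi\ge0$ is nonzero, then $\Pr[\varphi\le a^2\E\varphi]=O(a)$.
\end{fact}

We use three more elementary facts. First, if $\norm{\mu'-\mu}_\Sigma+\norm{\Sigma'-\Sigma}_\Sigma\le\gamma$ and $\gamma$ is below a small constant, then both $\chi^2$-divergences between $\cN(\mu,\Sigma)$ and $\cN(\mu',\Sigma')$ are $O(\gamma^2)$. Second, data processing gives, for every event $E$,
\begin{equation}\label{eq:event}
\KL(q\|p)\ge q(E)\log(1/p(E))-\log2.
\end{equation}
The third is \emph{majority selection}. Suppose a procedure lands within distance $r$ of a target, in some metric, with probability $2/3$. Run it $O(\log(2/\beta))$ times and pick an output within $2r$ of more than half of the outputs. With probability $1-\beta$, such an output exists and is within $3r$ of the target.

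\section{Private Density Estimation}\label{apx:density}

We describe all subroutines as SQ algorithms. Theorem~\ref{thm:privacy} makes them private.

\subsection{Fitting a Density}

Fix Gaussians $g_1,\dots,g_L$ and a degree $D\ge1$. Let $\phi_j$ be the vector of orthonormal Hermite polynomials of $g_j$ of degree at most $D$. Let $\Phi(x)$ be block diagonal with blocks $g_j(x)\phi_j(x)\phi_j(x)^\top$. Following~\cite{CK26}, define
\[
\cF=\big\{p_M=\ip{M,\Phi(\cdot)}:\ M\succeq0\text{ block diagonal},\ \tr M=1\big\}.
\]
This is a convex set of densities. It contains $h^2g_j/\E_{g_j}h^2$ for every nonzero $h$ of degree at most $D$.

For $\hat p\in\cF$, evaluating $\hat\psi_t$ amounts to computing Gaussian moments of degree $O(D)$, which takes time $Ld^{O(D)}$. Sampling takes the same time. Choose a block with probability equal to its trace, and pass to coordinates in which $g_j$ is standard. Mehler's formula with $r=1/(2d)$ gives $g_j\norm{\phi_j}^2\le2(2d)^D\,\cN(0,\frac{1+r}{1-r}I)$, so rejection sampling applies.

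\begin{lemma}\label{lem:fit}
For any data density $\nu$ and $\xi\in(0,1]$, an SQ algorithm of complexity $\poly(Ld^D/\xi)$ returns a positive $\hat p\in\cF$ with $\E_\nu[p/\hat p]\le1+\xi$ for all $p\in\cF$. If $\TV(\nu,p)\le\xi$ for some $p\in\cF$, then $\TV(\nu,\hat p)\le2\sqrt\xi$.
\end{lemma}

\begin{proof}
Let $\Phi$ have $N$ rows. Put $\Psi=\Phi/\tr\Phi$, $a=\xi/7$ and $b=a/N$. We run Frank--Wolfe on $F(M)=\E_\nu\log(\ip{M,\Psi}+b)$. The entries of $\nabla F=\E_\nu[\Psi/(\ip{M,\Psi}+b)]$ are means of functions bounded by $1/b$, so we can estimate $\nabla F$ within $a$ in operator norm.

If the estimate has an eigenvalue above $1+2a$, take a corresponding unit eigenvector $v$ supported in one block. Since $\ip{M,\nabla F}\le1$, the derivative of $F$ from $M$ toward $vv^\top$ is at least $a$. The second derivative on this segment is at least $-b^{-2}$. A step of size $ab^2$ therefore gains at least $a^2b^2/2$. The range of $F$ has length at most $1/b$, so within $2a^{-2}b^{-3}$ steps we stop with $\nabla F\preceq(1+3a)I$. Output the density with matrix $(M+bI)/(1+a)$. Then
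\[
\E_\nu[p_{M'}/\hat p]=(1+a)\ip{M',\nabla F}\le(1+a)(1+3a)\le1+\xi.
\]

For the last claim, let $\varrho=\min(\nu,p)$. Then $\int\varrho\ge1-\xi$ and $\int\varrho^2/\hat p\le1+\xi$, so $\int(\varrho-\hat p)^2/\hat p\le3\xi$. By Cauchy--Schwarz, $\norm{\nu-\hat p}_1\le\xi+\sqrt{3\xi}$.
\end{proof}

\subsection{Estimating Hessians}

For a GMM $p$, define the averaged negative Hessian
\[
A_t(x)=-\E\,\nabla^2\log p_t(x+\sqrt tZ)=-t^{-1/2}\,\E\big[\psi_t(x+\sqrt tZ)Z^\top\big].
\]
The equality is Gaussian integration by parts, which is valid because the derivatives of $\log p_t$ grow polynomially. If $p=\cN(\mu,C)$, then $A_t\equiv(C+tI)^{-1}$. Given $\hat p\in\cF$ and $m\ge2d^2$, let $\hat A_t(x)$ be the symmetric part of
\[
-\frac1{m\sqrt t}\sum_{a=1}^m\hat\psi_t(x+\sqrt tZ_a)Z_a^\top.
\]

\begin{lemma}\label{lem:hess}
Let $q$ be a density with $q\le B_1p$ and $q\le B_2\hat p$, where $B_1\le2$. Draw $t$ uniformly from $[s,2s]$, draw $x\sim q$, and let $y=x+\sqrt tZ$. Then
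\[
\mathcal E^2:=\E\norm{\hat\psi_t(y)-\psi_t(y)}^2\le\frac4s\log(B_1B_2),\qquad
\E\norm{\hat A_t(x)-A_t(x)}_F\le\frac{2\mathcal E}{\sqrt s}+\frac{3d}{s\sqrt m}.
\]
\end{lemma}

\begin{proof}
For the first bound, compare both scores with $\nabla\log q_t$ using Fact~\ref{fact:debruijn}.

For the second, let $e_a=(\hat\psi_t-\psi_t)(x+\sqrt tZ_a)$. Then
\[
\Big\|\frac1m\sum_ae_aZ_a^\top\Big\|_F^2\le\Big(\frac1m\sum_a\norm{e_a}^2\Big)\Big\|\frac1m\sum_aZ_aZ_a^\top\Big\|.
\]
The last factor has mean at most $1+\sqrt{d(d+1)/m}\le2$. By Cauchy--Schwarz, replacing $\hat\psi_t$ by $\psi_t$ costs at most $2\mathcal E/\sqrt s$ in expectation. What remains is, given $x$ and $t$, an i.i.d.\ average with mean $A_t(x)$. When $x\sim p$ we have $\psi_t(y)=-t^{-1/2}\E[Z\mid y]$, so $\E\norm{\psi_t(y)}^2\norm Z^2\le\E\norm Z^4/t\le3d^2/t$. Since $q\le2p$, the mean squared error of the average is at most $6d^2/(ms^2)$.
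\end{proof}

\subsection{Well-Conditioned Mixtures}

\begin{theorem}[\texttt{DP-Density}]\label{thm:density}
Suppose $w_i\ge w$, $sI\preceq\Sigma_i\preceq I$ and $\norm{\mu_i}\le R$, where $R\ge3$. An SQ algorithm of complexity $d^{O(s^{-3}(\ell+\log(1/\eta)))}\polylog(R/\beta)$ returns, with probability $1-\beta$, a density $\hat p$ in a class $\cF$ with $\TV(\hat p,P)\le\eta$.
\end{theorem}

\begin{proof}
\emph{Step 1: seeds.} Take a randomly shifted grid of side $8d^{3/2}$. The ball of radius $2\sqrt d$ around $\mu_i$ holds $3/4$ of component $i$, and it lies in one cell with probability at least $1/2$. That cell has mass at least $3w/4$, and its center is within $4d^2$ of $\mu_i$.

The cells that meet the ball of radius $R$ have binary names of length $O(d\log R)$. Extend prefixes one bit at a time, querying their masses with tolerance $w/8$ and keeping those with estimate at least $w/2$. At most $3/w$ prefixes survive at each length, and every cell of mass $3w/4$ survives to the end. Using $O(\log(2k/\beta))$ shifts, we obtain with probability $1-\beta/2$ a seed within $4d^2$ of every mean. This is the only step that uses $R$.

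\emph{Step 2: one refinement.} Fix $i$, and let $H=c_1\sqrt\ell$ for a large constant $c_1$. For $u\ge1$, call $(\tilde\mu,\tilde\Sigma)$ \emph{$u$-good} if
\[
0\preceq\tilde\Sigma\preceq I,\qquad\norm{\tilde\mu-\mu_i}\le H\sqrt u,\qquad\norm{\tilde\Sigma-\Sigma_i}_F\le Hu.
\]
For $u\ge2$, we turn a $u$-good pair into a $(u/2)$-good pair with probability $\Omega(w^2)$.

The law $\nu$ of $X/\sqrt u+Z$ satisfies $\nu\ge wq$, where $q=\cN(b,C)$, $b=\mu_i/\sqrt u$ and $C=I+\Sigma_i/u$. Let $g=\cN(\tilde\mu/\sqrt u,I+\tilde\Sigma/u)$ and $f=\sqrt{q/g}$. Fact~\ref{fact:approx} gives $h$ of degree $D=O(H^2)$ with $\E_gh^2\le1$ and $\E_g(h-f)^2\le1/400$. Apply Lemma~\ref{lem:fit} with the single Gaussian $g$ and $\xi=1$. The result satisfies $\E_q[h^2g/\hat p]\le2/w$.

The event $|h|<f/2$ has $q$-probability at most $1/100$, because $f^2\le4(h-f)^2$ on it. So does the event $h^2g/\hat p>200/w$, by Markov's inequality. Outside both events, $q\le4h^2g\le800\hat p/w$. Conditioning $q$ on avoiding them gives a density $q'$ with
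\[
q'\le2q,\qquad q'\le1600\,\hat p/w.
\]

The algorithm draws $t$ uniformly from $[1,2]$ and $x,x'\sim\hat p$, and sets $y=x'+\sqrt tZ$. It forms $\hat A$ by clipping the eigenvalues of $\hat A_t(x)$ to $[1/4,1/2]$, and computes
\[
\hat C=\hat A^{-1}-tI,\qquad\hat b=y+\hat A^{-1}\hat\psi_t(y).
\]
At the cost of a factor $(w/1600)^2$ in the success probability, we may assume $x,x'\sim q'$. Let $J=(C+tI)^{-1}$ and $e=\hat\psi_t(y)+J(y-b)$. Clipping is the Frobenius projection onto a convex set that contains $J$. So Lemma~\ref{lem:hess}, applied to the Gaussian $q$ and the density $q'$, shows that $\E\norm{\hat A-J}_F$ and $\E\norm e$ are $O(\sqrt\ell)$. Moreover,
\[
\norm{\hat C-C}_F\le16\norm{\hat A-J}_F,\qquad\hat b-b=\hat A^{-1}\big[(\hat A-J)(y-b)+e\big].
\]
Given $t$, the point $y$ is independent of $\hat A$ and has density at most $2q_t$. Hence $\norm{(\hat A-J)(y-b)}$ has conditional second moment at most $8\norm{\hat A-J}_F^2$. With probability $1/2$, both $\norm{\hat C-C}_F$ and $\norm{\hat b-b}$ are therefore $O(\sqrt\ell)$, with a constant independent of $c_1$. Output $\sqrt u\,\hat b$, together with $u(\hat C-I)$ with its eigenvalues clipped to $[0,1]$. For large $c_1$ this pair is $(u/2)$-good.

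\emph{Step 3: a list.} A correct seed, paired with $\tilde\Sigma=0$, is $u$-good for a power of two $u=O(d^4)$. A chain of $O(\log d)$ refinements reaches a $1$-good pair with probability $d^{-O(\ell)}$. Run $d^{O(\ell)}\log(2k/\beta)$ chains from every seed, and clip the final eigenvalues to $[s,1]$. With probability $1-\beta/2$, the resulting list has, for each $i$, a Gaussian whose mean and covariance are within $H$ of $\mu_i$ and $\Sigma_i$.

\emph{Step 4: the fit.} Let $\xi=\eta^2/4$. For a component $q$ and a nearby listed $g$, Fact~\ref{fact:approx} gives a polynomial of degree $O(s^{-3}(\ell+\log(1/\eta)))$ within $\xi/2$ of $\sqrt{q/g}$ in $L^2(g)$. Its normalization $h$ is within $\xi$, so $\TV(h^2g,q)\le\xi$ by Cauchy--Schwarz. By convexity, $P$ is within $\xi$ of the class $\cF$ built on the list. Apply Lemma~\ref{lem:fit}.
\end{proof}

\section{Theoretical Analysis}

\subsection{Privacy and Scalability Analysis}

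\begin{theorem}\label{thm:privacy}
An SQ algorithm of complexity $\cT$ can be run under $\eps$-DP, with additional failure probability $\beta$, using $n=O(\cT^3\log(2\cT/\beta)/\eps)$ records and time $O(n\cT)$. It can be run under local $\eps$-DP with $\eps^2$ in place of $\eps$. Under $(\eps,\delta)$-DP, with a further factor $\log(2/\delta)$, Algorithm~\ref{alg:main} needs no bound on the means.
\end{theorem}

\begin{proof}
Split the records into $\cT$ batches of size $b$. Answer the $j$th query by its average over the $j$th batch, using a fresh $Z$ for each record, plus Laplace noise of scale $2/(\eps b)$. Halt if the batches run out or a step is undefined. Given the earlier answers, changing one record changes the law of only one answer, and by a factor at most $e^\eps$. This proves privacy on every input. Hoeffding's inequality and the Laplace tail show that $b=O(\cT^2\log(2\cT/\beta)/\eps)$ makes all answers accurate with probability $1-\beta$.

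In the local model, each record adds its own Laplace noise of scale $2/\eps$, and we use Bernstein's inequality. For the last claim, replace each prefix search in Step~1 of Theorem~\ref{thm:density} by Fact~\ref{fact:hist} on a fresh batch. No other step of Algorithm~\ref{alg:main} uses a bound on the means.
\end{proof}

\subsection{Learning the Metric via Hessians}

In this subsection and the next,
\[
p=\sum_iw_ip_i,\qquad p_i=\cN(\mu_i,C_i),\qquad w_i\ge w,\qquad sI\preceq C_i\preceq I.
\]
For $t\in[s,2s]$, let $J_i=(C_i+tI)^{-1}$, and let $\psi_{i,t}(y)=-J_i(y-\mu_i)$ be the score of $p_{i,t}$.

\begin{lemma}\label{lem:local}
Draw $t$ uniformly from $[s,2s]$, draw $x\sim p$ with component label $\iota$, and let $y=x+\sqrt tZ$.
\begin{enumerate}
\item[(i)] If $\hat p\in\cF$, $\TV(\hat p,p)\le\eta\le1/2$ and $m\ge d^2/\eta$, then for every $a>0$,
\[
\Pr\big[\norm{\hat A_t(x)-A_t(x)}_F+\norm{\hat\psi_t(y)-\psi_t(y)}>a\big]\le\eta+O\big(\sqrt\eta/(sa)\big).
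\]
\item[(ii)] Let $\mathsf H=\min\{\ell,\ k\max_{i\ne j}\BC(p_{i,2s},p_{j,2s})\}$. Then
\[
\E\norm{\psi_t(y)-\psi_{\iota,t}(y)}^2\le2\mathsf H/s,\qquad\E\norm{A_t(x)-J_\iota}_F^2\le2\mathsf H/s^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $q$ be proportional to $\min(p,\hat p)$. Then $\TV(p,q)\le\eta$, and Lemma~\ref{lem:hess} applies with $B_1=B_2=1/(1-\eta)$. Use Markov's inequality.

(ii) The sum $\sum_iw_i\KL(p_{i,t}\|p_t)$ is the mutual information between $\iota$ and $x+\sqrt tZ$. Its decrease from $t=s$ to $t=2s$ is at most the conditional entropy of $\iota$ given $x+\sqrt{2s}Z$. That entropy is at most $\log k\le\ell$. Using $\log(1+u)\le\sqrt u$, it also equals
\[
\sum_i\int w_ip_{i,2s}\log\Big(1+\sum_{j\ne i}\frac{w_jp_{j,2s}}{w_ip_{i,2s}}\Big)\le\sum_{i\ne j}\sqrt{w_iw_j}\,\BC(p_{i,2s},p_{j,2s}).
\]
So it is at most $\mathsf H$, and Fact~\ref{fact:debruijn} gives the first bound. The second follows from Bessel's inequality $\norm{\E[e(Z)Z^\top]}_F^2\le\E\norm{e(Z)}^2$, applied to the difference of the two scores.
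\end{proof}

The next lemma is the heart of the paper. It assumes no separation. Recall $K$ and $\theta$ from~\eqref{eq:params}; neither depends on $s$, on $d$, or on the means.

\begin{lemma}\label{lem:edge}
Suppose $sI\preceq C\preceq C_i\preceq\kappa C$ for all $i$. Fix $t\in[s,2s]$ and let $G=(C+tI)^{-1}$.
\begin{enumerate}
\item[(i)] $A_t(x)\preceq G$ for every $x$.
\item[(ii)] There is a function $0\le f\le1/\theta$ with $\E_pf=1$ and $\E_p[fA_t]\succeq G/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The density $p_t$ is the convolution of $\sum_iw_i\cN(\mu_i,C_i-C)$ with $\cN(0,G^{-1})$. So $\log p_t(y)+y^\top Gy/2$ is the logarithm of a Laplace transform, and is convex.

(ii) Fix $W\succeq0$ with $\ip{W,G}=1$. We first show that
\begin{equation}\label{eq:edge}
p(E_W)\ge\theta,\qquad\text{where }E_W=\{x:\ip{W,A_t(x)}\ge1/K\}.
\end{equation}
The matrix $\bar W=G^{1/2}WG^{1/2}$ has trace one. Let $\lambda$ be its top eigenvalue and $v$ a corresponding unit eigenvector. Put $b(y)=\ip{v,G^{1/2}y}$, and choose $i$ to maximize $b(\mu_i)$. Let $T=K\ell=400\kappa\ell^2$. For $r\in[0,T]$, define
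\[
q^r=\cN(\mu_i,C_i+rW),\qquad F(r)=-\E_{q^r_t}\log p_t=\mathsf h(q^r_t)+\KL(q^r_t\|p_t),
\]
where $\mathsf h$ is differential entropy. By the heat equation,
\begin{equation}\label{eq:heat}
F'(r)=\tfrac12\,\E_{x\sim q^r}\ip{W,A_t(x)}.
\end{equation}
Since $p\ge wp_i$, we have $\KL(q^0_t\|p_t)\le\ell$. Since $J_i\succeq G/\kappa$, the formula for Gaussian entropy gives
\begin{equation}\label{eq:gain}
F(T)-F(0)\ge\tfrac12\log\det(I+T\bar W/\kappa)+\KL(q^T_t\|p_t)-\ell.
\end{equation}
The first two terms on the right are nonnegative. We show that one of them is at least $2\ell$.

\emph{Case $\lambda\le1/(8\ell)$.} We have $T/\kappa\ge8\ell$, and $\log(1+u)\ge u/2$ on $[0,1]$. Hence
\[
\log\det(I+T\bar W/\kappa)\ge\log\det(I+8\ell\bar W)\ge4\ell\tr\bar W=4\ell.
\]

\emph{Case $\lambda>1/(8\ell)$.} Let $E=\{y:b(y)\ge b(\mu_i)+\sqrt{T\lambda}\}$. Under $q^T_t$, the variable $b$ is Gaussian with mean $b(\mu_i)$ and variance at least $T\lambda$. So $q_t^T(E)\ge0.15$. Under every $p_{j,t}$, it has mean at most $b(\mu_i)$ and variance at most $\kappa$. So $p_t(E)\le e^{-T\lambda/(2\kappa)}\le e^{-25\ell}$. By~\eqref{eq:event}, $\KL(q_t^T\|p_t)\ge3.75\ell-\log2\ge2\ell$.

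Thus~\eqref{eq:gain} gives $F(T)-F(0)\ge\ell$. By~\eqref{eq:heat}, some $r\in[0,T]$ has $\E_{q^r}\ip{W,A_t}\ge2\ell/T=2/K$. Part (i) gives $\ip{W,A_t}\le1$ everywhere, so $q^r(E_W)\ge1/K$. Also $C_i^{-1}\preceq C^{-1}\preceq3G$, because $tI\preceq2C$. Therefore
\[
\KL(q^r\|p)\le\ell+\KL(q^r\|p_i)\le\ell+\tfrac r2\ip{W,C_i^{-1}}\le\ell+\tfrac32T\le2T-\log2.
\]
Now~\eqref{eq:event} yields $\log(1/p(E_W))\le2KT=2K^2\ell$, which is~\eqref{eq:edge}.

Finally, consider the matrices $\E_p[fA_t]$ with $0\le f\le1/\theta$ and $\E_pf=1$. They form a convex set, which is compact because these $f$ form a weak-$*$ compact set and $A_t$ is integrable. For each $W$ as above, the choice $f=\mathbf 1_{E_W}/p(E_W)$ gives inner product at least $1/K$ with $W$. By the minimax theorem, one $f$ does so for all $W$ simultaneously. This is (ii).
\end{proof}

The function $f$ depends on the unknown $C$. We avoid computing it by searching for a convex combination of Hessians that dominates each individual Hessian, up to a factor.

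\begin{lemma}[\texttt{Metric}]\label{lem:metric}
Suppose $sI\preceq C\preceq C_i\preceq\kappa C$. For some $\eta=(\theta s)^{O(1)}$, the following holds. Given $\hat p\in\cF$ with $\TV(\hat p,p)\le\eta$, we can compute $\hat C$ such that $C/K_1\preceq\hat C\preceq K_1C$ with probability $1-\beta$. This takes $\poly(d,1/(\theta s),\log(2/\beta))$ operations, samples from $\hat p$ and score evaluations.
\end{lemma}

\begin{proof}
Draw one $t$ uniformly from $[s,2s]$ and $x_1,\dots,x_N\sim\hat p$. Let $\hat A_a=\hat A_t(x_a)$, and solve the semidefinite program
\begin{equation}\label{eq:sdp}
\text{find }Q\in\operatorname{conv}\{\hat A_1,\dots,\hat A_N\}\quad\text{such that}\quad\hat A_a\preceq5KQ\ \text{ for all }a.
\end{equation}
At a cost of $N\eta$ in probability, we may assume that the $x_a$ come from $p$, with labels $\iota_a$. Let $\tau=1/(12K)$. Since $I/3\preceq G\preceq I/s$, we have $\tau I\preceq G/(4K)$.

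Put $D_a=A_t(x_a)-J_{\iota_a}$. By Lemma~\ref{lem:local}(ii), with probability $0.99$ the value of $t$ satisfies $\E[\norm{D_a}_F^2\mid t]\le200\ell/s^2$. Fix such a $t$. Take $f$ from Lemma~\ref{lem:edge}, and let $\bar A=\E_p[fA_t]$. The matrix
\[
\frac1N\sum_af(x_a)\big(A_t(x_a)-\bar A\big)=\sum_{i=1}^k\Big(\frac1N\sum_{a:\iota_a=i}f(x_a)\Big)(J_i-\bar A)+\frac1N\sum_af(x_a)D_a
\]
has mean zero. Both $J_i$ and $\bar A$ lie between $0$ and $G$, so $\norm{J_i-\bar A}\le1/s$. Center each of the $k+1$ averages on the right and bound it by its standard deviation, using the Frobenius norm for the last one. The expected operator norm of the matrix is then at most $(k+\sqrt{200\ell})/(\theta s\sqrt N)$. Also $\frac1N\sum_af(x_a)\ge1/2$ with probability $1-4/(\theta N)$. So for some $N=\poly(1/(\theta s))$, with probability $0.9$, a convex combination of the $A_t(x_a)$ is within $\tau$ of $\bar A$.

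Now choose $\eta=c\,(s\tau/N)^2$ for a small constant $c$. By Lemma~\ref{lem:local}(i), with probability $0.99$ we have $\norm{\hat A_a-A_t(x_a)}\le\tau$ for all $a$. By Markov's inequality, with probability $0.99$ all $\norm{D_a}_F$ are at most $\poly(N)$.

On these events, $\hat A_a\preceq2G$ for all $a$, and some convex combination $Q^*$ of the $\hat A_a$ satisfies
\[
Q^*\succeq G/K-2\tau I\succeq G/(2K).
\]
So $Q^*$ satisfies~\eqref{eq:sdp} with slack $G/2\succeq I/6$, and the ellipsoid method finds a feasible $Q$ in polynomial time. Every feasible $Q$ has $Q\preceq2G$. Averaging its constraints with the weights of $Q^*$ gives $5KQ\succeq Q^*$, so $Q\succeq G/(10K^2)$. As $C\preceq G^{-1}\preceq3C$, we conclude that
\[
C/2\preceq Q^{-1}\preceq30K^2C
\]
with probability at least $2/3$. Apply majority selection in the metric $\min\{r:e^{-r}A\preceq B\preceq e^rA\}$ on positive definite matrices. This gives the factor $(30K^2)^3=K_1$.
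\end{proof}

\begin{theorem}\label{thm:precondition}
Let $P$ be $(w,\kappa)$-regular and $\Gamma$-bounded. The loop of Algorithm~\ref{alg:main} has SQ complexity $d^{\poly(\kappa,\ell)}\polylog(\Gamma/\beta)$. With probability $1-\beta$, it ends with
\[
\tfrac12s_1I\preceq S^{-1/2}\Sigma_iS^{-1/2}\preceq I\qquad\text{for all }i.
\]
\end{theorem}

\begin{proof}
Divide the failure probability equally among the calls. Let $S_j$ be the matrix after $j$ rounds. We maintain $S_j\succeq2\kappa\Sigma$, which holds for $j=0$. The mixture used in the next round has
\[
C_i=S_j^{-1/2}\Sigma_iS_j^{-1/2}+s_1I\preceq I,
\]
and its means have norm at most $\Gamma^{3/2}$. Theorem~\ref{thm:density} and Lemma~\ref{lem:metric} apply with $s=s_1$ and $C=S_j^{-1/2}\Sigma S_j^{-1/2}+s_1I$. Both $1/s_1$ and $\log(1/\eta)$ are $\poly(\kappa,\ell)$, which gives the complexity. The update satisfies
\[
2\kappa\Sigma\preceq S_{j+1}\preceq2\kappa K_1^2(\Sigma+s_1S_j)=\frac{\Sigma}{2s_1}+\frac{S_j}2.
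\]
By induction, $S_j\preceq\Sigma/s_1+2^{-j}S_0$. Since $\Sigma\succeq I/(\kappa\Gamma)$, we have $S_0\preceq2\kappa^2\Gamma^2\Sigma$. So the final matrix satisfies $2\kappa\Sigma\preceq S\preceq2\Sigma/s_1$, and the claim follows from $\Sigma\preceq\Sigma_i\preceq\kappa\Sigma$.
\end{proof}

\subsection{Learning GMMs via Scores}

We now use separation. We first check that a little noise does not destroy it.

\begin{lemma}\label{lem:blur}
We have $\BC(p_{i,2s},p_{j,2s})\le\BC(p_i,p_j)^{1/9}$. If $\BC(p_i,p_j)\le1/e$, then $\norm{\mu_i-\mu_j}+\norm{C_i-C_j}_F\ge s$.
\end{lemma}

\begin{proof}
Let $\bar C=(C_i+C_j)/2$ and $E=(C_i-C_j)/2$. The second derivative of $u\mapsto\log\det(\bar C+uE)$ is $-\norm E_{\bar C+uE}^2$. So~\eqref{eq:bc} can be written as
\[
\log\frac1{\BC(p_i,p_j)}=\frac18\norm{\mu_i-\mu_j}_{\bar C}^2+\frac14\int_{-1}^1(1-|u|)\,\norm E^2_{\bar C+uE}\,du.
\]
Every $\bar C+uE$ is at least $sI$, so adding $2sI$ at most triples it. The first term then drops by a factor at most $3$, and the second by a factor at most $9$. For the last claim, note that the right side is at most $\norm{\mu_i-\mu_j}^2/(8s)+\norm E_F^2/(4s^2)$.
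\end{proof}

\begin{lemma}[\texttt{Components}]\label{lem:components}
Let $\omega\le(ws/2)^{c_2}$ for a large constant $c_2$. Suppose $\BC(p_i,p_j)\le\omega^9$ for $i\ne j$, and let $\hat p\in\cF$ satisfy $\TV(\hat p,p)\le\omega$. With probability $1-\beta$, we can compute from $\hat p$ pairs such that, after relabeling,
\[
\norm{\hat\mu_i-\mu_i}+\norm{\hat C_i-C_i}_F=O(\omega^{1/8}/\sqrt s)\qquad\text{for all }i.
\]
This takes $\poly(d,1/\omega,\log(2/\beta))$ operations, samples from $\hat p$ and score evaluations.
\end{lemma}

\begin{proof}
Run $N=\lceil100w^{-4}\rceil$ independent trials. A trial draws $t$ uniformly from $[s,2s]$, and then independently $x\sim\hat p$ and $y,y'\sim\hat p_t$. It forms $\hat A=\hat A_t(x)$ and the affine map
\[
a(z)=\hat\psi_t(y)-\hat A(z-y).
\]
The trial \emph{accepts} if $\norm{a(y')-\hat\psi_t(y')}\le\omega^{1/4}$. It then proposes the pair $(y+\hat A^{-1}\hat\psi_t(y),\ \hat A^{-1}-tI)$.

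Call an event \emph{negligible} if its probability is at most $\omega^{1/8}\poly(1/(ws))$. For large $c_2$, the negligible events below have total probability at most $0.1$ over all trials. Up to a negligible event, $x$ comes from $p$ and $y,y'$ come from $p_t$, with labels $i_0,i_1,j$. By Lemmas~\ref{lem:local} and~\ref{lem:blur}, outside a negligible event each of
\[
\norm{\hat A-J_{i_0}}_F,\qquad\norm{\hat\psi_t(y)-\psi_{i_1,t}(y)},\qquad\norm{\hat\psi_t(y')-\psi_{j,t}(y')}
\]
is at most $\omega^{3/8}$.

\emph{Every component has an accepting trial.} If $i_0=i_1=j$, then
\[
\norm{a(y')-\hat\psi_t(y')}\le2\omega^{3/8}+\norm{(\hat A-J_j)(y'-y)}.
\]
Given $t$, $\hat A$ and the labels, the last term has second moment at most $6\norm{\hat A-J_j}_F^2$. So the trial accepts outside a negligible event. With probability at least $1-ke^{-Nw^3}\ge0.99$, every $j$ is the common label of some trial.

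\emph{Every proposal is accurate.} Condition on $t$, $a$ and $j$, so that $y'\sim p_{j,t}$. Put
\[
\Delta^2=\E\norm{a(y')-\psi_{j,t}(y')}^2=\norm{a(\mu_j)}^2+\norm{(\hat A-J_j)(C_j+tI)^{1/2}}_F^2.
\]
If $\Delta>\omega^{1/8}$, then by Fact~\ref{fact:quad} the event $\norm{a(y')-\psi_{j,t}(y')}\le2\omega^{1/4}$ has probability $O(\omega^{1/8})$. So outside a negligible event, acceptance implies $\Delta\le\omega^{1/8}$. In that case $\norm{\hat A-J_j}_F\le\omega^{1/8}/\sqrt s$, and $\hat A\succeq I/4$ because $J_j\succeq I/3$. The proposed mean equals $\mu_j+\hat A^{-1}a(\mu_j)$. Hence the proposal is within $O(\omega^{1/8}/\sqrt s)$ of $(\mu_j,C_j)$.

This error is below $s/10$, while distinct components are at least $s$ apart by Lemma~\ref{lem:blur}. A maximal set of proposals that are pairwise $s/2$ apart therefore has exactly one proposal per component. Finally, apply majority selection in the bottleneck matching distance between $k$-element sets.
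\end{proof}

\begin{lemma}[\texttt{DP-EM}]\label{lem:em}
There is a constant $c_3>0$ for which the following holds. Suppose $\BC(p_i,p_j)\le c_3w^{10}$ for $i\ne j$. Suppose we are given $g_i=\cN(\hat\mu_i,\hat C_i)$ with $\norm{\hat\mu_i-\mu_i}_{C_i}+\norm{\hat C_i-C_i}_{C_i}\le c_3w^{10}$. Then an SQ algorithm of complexity $\poly(d/(w\alpha))$ achieves $\err\le\alpha$.
\end{lemma}

\begin{proof}
Let $U_i$ be the region where $g_i$ is the largest of the $k$ densities. Then $g_i(U_i^c)\le\sum_{j\ne i}\int\min(g_i,g_j)=O(c_3kw^{10})$, and the same bound holds for $p_i(U_i^c)$. Querying $p(U_i)$ therefore gives weights $\hat w_i$, and an estimate with $\err=O(c_3w^8)$.

Now take any estimate with error $\gamma=O(c_3w^8)$. Put
\[
g=\sum_j\hat w_jg_j,\qquad\pi_i=\frac{\hat w_ig_i}g,\qquad e_i=\frac{w_ip_i}{\hat w_ig_i}-1.
\]
An exact EM step returns the mass, mean and covariance of each measure $\pi_ip$. Since $p=g\sum_j\pi_j(1+e_j)$ and $w_ip_i=g\pi_i(1+e_i)$,
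\[
\pi_ip-w_ip_i=\sum_{j\ne i}g\pi_i\pi_j\,(e_j-e_i).
\]
Here $g\pi_i\pi_j\le2\min(g_i,g_j)$, which has integral $O(c_3w^8)$. The $\chi^2$ bound for nearby Gaussians gives $\norm{e_j}_{L^2(g_j)}=O(\gamma)$. H\"older's inequality with exponents $2,4,4$ now shows that, for every function $\varphi$,
\begin{equation}\label{eq:em}
\Big|\int\varphi\,(\pi_ip-w_ip_i)\Big|\le O\big(k\gamma(c_3w^8)^{1/4}\big)\norm\varphi_{L^4(g_i)}\le O\big(c_3^{1/4}w\gamma\big)\norm\varphi_{L^4(g_i)}.
\end{equation}
Let $z=C_i^{-1/2}(x-\mu_i)$. Apply~\eqref{eq:em} to $\varphi=1$, to $\varphi=\ip{v,z}$ with $\norm v=1$, and to $\varphi=z^\top Bz-\tr B$ with $\norm B_F=1$. In each case $\norm\varphi_{L^4(g_i)}=O(\norm\varphi_{L^8(p_i)})=O(1)$, by Cauchy--Schwarz and Fact~\ref{fact:quad}. The last two functions have mean zero under $p_i$. So the exact step has error $O(c_3^{1/4}\gamma)$, which is at most $\gamma/2$ for small $c_3$.

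To implement the step, query $\pi_i\varphi$ for each monomial $\varphi$ of degree at most two in $\hat C_i^{-1/2}(x-\hat\mu_i)$, clipped to $[-b,b]$. Applying~\eqref{eq:em} to $\varphi^2$ gives $\E_p(\pi_i\varphi)^2=O(1)$, so clipping changes the mean by $O(1/b)$. We may assume $\alpha\le c_3w^8$. With $b$ and the inverse tolerance equal to $\poly(d/(w\alpha))$, the new error is at most $\gamma/2+\alpha/20$. After $O(\log(2/\alpha))$ steps it is at most $\alpha/5$. Normalizing the weights keeps it below $\alpha$.
\end{proof}

\begin{theorem}\label{thm:main}
Let the constant $c_0$ be large enough, and let $P$ be $(w,\kappa)$-regular, $\Gamma$-bounded and separated. There is
\[
\cT=\Big(d^{\poly(\kappa,\ell)}+\poly\big(\tfrac d{w\alpha}\big)\Big)\polylog(\Gamma/\beta)
\]
such that Algorithm~\ref{alg:main} achieves $\err\le\alpha$ with probability $1-\beta$, in time $O(n\cT)$, in each of the following settings:
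\begin{enumerate}
\item[(i)] under $\eps$-DP, with $n=\cT/\eps$ records;
\item[(ii)] under local $\eps$-DP, with $n=\cT/\eps^2$ records;
\item[(iii)] under $(\eps,\delta)$-DP, with $n=\cT\log(2/\delta)/\eps$ records and no bound on the means.
\end{enumerate}
\end{theorem}

\begin{proof}
Give each stage failure probability $\beta/4$. By Theorem~\ref{thm:precondition}, the law $p$ of $S^{-1/2}X$ has $sI\preceq C_i\preceq I$ with $s=s_1/2$. Note that $1/s\le(2\kappa/w)^{O(1)}$, with an exponent independent of $c_0$. Let $\omega=(w/2\kappa)^{c_0/9}$. By affine invariance, $\BC(p_i,p_j)\le\omega^9$.

Theorem~\ref{thm:density} gives $\hat p$ with $\TV(\hat p,p)\le\omega$, at complexity $d^{\poly(\kappa,\ell)}\polylog(\Gamma/\beta)$. For large $c_0$, Lemma~\ref{lem:components} applies. Its errors in the norms $\norm{\cdot}_{C_i}$ are $O(\omega^{1/8}s^{-3/2})\le c_3w^{10}$. Lemma~\ref{lem:em} then achieves $\err\le\alpha$, and mapping back by $S^{1/2}$ preserves $\err$. All access to the data is through statistical queries, so Theorem~\ref{thm:privacy} gives (i)--(iii).
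\end{proof}

\begin{corollary}\label{cor:euclid}
Suppose $w_i\ge w$ and $0\preceq\Sigma_i\preceq\sigma^2I$, with arbitrary means. Fix $0<\rho\le\sigma$, let $\kappa=2\sigma^2/\rho^2$, and assume
\[
\norm{\mu_i-\mu_j}_{\Sigma_i+\Sigma_j+2\rho^2I}\ge2\sqrt{c_0\log(2\kappa/w)}\qquad(i\ne j).
\]
Given $\sigma$ and $\rho$, an $(\eps,\delta)$-DP algorithm achieves $\norm{\hat w-(w_i)_i}_1\le\alpha$, $\norm{\hat\mu_i-\mu_i}\le2\alpha\sigma$ and $\norm{\hat\Sigma_i-\Sigma_i}_F\le2\alpha\sigma^2$ with probability $1-\beta$. Its cost is that of Theorem~\ref{thm:main}(iii) with $\Gamma=2\kappa$. For $\rho=\sigma$, the assumption holds whenever $\norm{\mu_i-\mu_j}\ge4\sigma\sqrt{c_0\log(4/w)}$.
\end{corollary}

\begin{proof}
The law of $(X+\rho Z)/\sigma$ has covariances between $(\rho/\sigma)^2I$ and $2I$. It is therefore $(w,\kappa)$-regular, and it is separated by~\eqref{eq:bc}. Apply Theorem~\ref{thm:main}(iii), undo the scaling, and subtract $\rho^2I$ from the covariances.
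\end{proof}

\subsection{Utility Analysis}

\begin{theorem}\label{thm:utility}
Let $P$ be $(w,\kappa)$-regular and $\Gamma$-bounded, but not necessarily separated. Each of the following can be achieved with probability $1-\beta$ by an $\eps$-DP algorithm that uses $n=\cT/\eps$ records and time $O(n\cT)$, and outputs a distribution $\tilde P$ that can be sampled in time $\cT$:
\begin{enumerate}
\item[(i)] $\TV(P,\tilde P)\le\alpha$, with $\cT=d^{\poly(\kappa,\ell)\log(2/\alpha)}\polylog(\Gamma/\beta)$;
\item[(ii)] $W_2(P,\tilde P)\le\alpha$, with $\cT=d^{\poly(\kappa,\ell)\log(d\Gamma/\alpha)}\polylog(\Gamma/\beta)$.
\end{enumerate}
In case (i), $|\E_Pf-\E_{\tilde P}f|\le\alpha\sup f$ for every loss $f\ge0$. In case (ii), $|\E_Pf-\E_{\tilde P}f|\le\lambda\alpha^z$ for every $f$ with $|f(x)-f(x')|\le\lambda\norm{x-x'}^z$ and $0<z\le2$.
\end{theorem}

\begin{proof}
For (i), apply Theorem~\ref{thm:precondition}, then Theorem~\ref{thm:density} to $S^{-1/2}X$ with $s=s_1/2$ and $\eta=\alpha$. Map the result back by $S^{1/2}$. Privacy follows from Theorem~\ref{thm:privacy}.

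For (ii), let $m=\Gamma+2\sqrt{d\Gamma}$, so that $\E\norm X^4\le m^4$. Let $\Pi$ be the projection onto the ball of radius $r=2m^2/\alpha$. Apply (i) with accuracy $\eta=(\alpha/(4r))^2$, and output the image under $\Pi$. Since $\norm{x-\Pi x}\le\norm x^2/r$, a maximal coupling gives $W_2(P,\tilde P)\le m^2/r+2r\sqrt\eta=\alpha$.

The bounds on the losses follow from optimal couplings, using Jensen's inequality in case (ii).
\end{proof}

For labeled data given class by class, as in~\cite{ZZMEC25}, run the algorithm on each class separately and divide $\beta$ among the classes. The classes use disjoint records, so the privacy guarantee is unchanged. Averaging over the label gives the same bounds for losses $f(x,y)$.

\end{document}
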